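\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Imb}{\mathrm{Imb}}

\title{\bf Minimization over General Families of Subgroups: Sharp Imbalance Bounds Without Discretization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimization is usually applied to finitely many margins, so continuous covariates must first be cut into categories. Tao and Zhang recently proposed biasing the coin against the single most imbalanced margin. We apply this rule to a general, possibly infinite, family of subgroups or bounded features, with any number of arms and any allocation ratio. For i.i.d.\ units, we show that the expected largest imbalance, averaged over the first $n$ stages, has the same order as the offset complexity of least squares regression on the symmetric convex hull of the family. The constants depend only on the bias of the coin, and the lower bound holds for every procedure that takes its bias from this hull. For a family of finite dimension we obtain the long-run average exactly. The imbalance is $o_P(\sqrt n)$ for every Donsker family. With two arms and a fixed number of continuous covariates, its mean has exact order $n^{1/3}$ over all cut-points, and is at most $n^{1/3}$ up to logarithms over all boxes. No shift occurs in these cases. Under a regularity condition on the regression function there is no variance inflation, and balancing boxes makes the difference in means semiparametrically efficient.
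\end{abstract}

\section{Introduction}

Covariate-adaptive randomization (CAR) assigns patients one at a time so that the treatment groups remain comparable. Its best known form for several covariates is minimization \citep{taves,ps}, which controls the imbalance within each level of each covariate. Its theory was developed by \citet{huzhang}, and \citet{ma} placed it in a framework of general feature maps.

Classical minimization can harm covariates that it does not target. Their imbalance may have a larger variance than under complete randomization (CR) \citep{zhao}. With unequal allocation it may grow linearly, which is called the shift problem \citep{liu,fang}. Remedies were given by \citet{zhang} and \citet{fang}. \citet{tz} found a particularly simple one: identify the most imbalanced margin, and bias the coin only if the next patient belongs to it. For a fixed number of discrete covariates they proved that the marginal imbalances are bounded in probability, and that neither defect appears in the limit.

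Their procedure still requires discretization. An investigator who wants the arms to be comparable in age has no special interest in one cut-point, and would like balance below every cut-point and in subgroups that combine age with other covariates. Discretization loses efficiency, while balancing a continuous feature with the usual biased coin can inflate variances \citep{zhaohu}. The rule of \citet{tz} makes sense for an infinite family of subgroups, but their proof does not carry over, because it depends on the smallest positive eigenvalue of a covariance matrix. They list multiple arms, high-dimensional covariates, and general features and imbalance measures as open directions.

We treat these directions together, for i.i.d.\ units and uniformly bounded features, and obtain three results. First, for every family and every covariate distribution, the time-averaged expected imbalance is determined up to constants by one quantity $\omega_n$. This is the offset complexity \citep{lrs}, which measures how well least squares over the symmetric convex hull of the family can fit pure noise. No procedure that takes its bias from this hull has a smaller order. Second, if the family spans a space of finite dimension, the long-run average imbalance is given by an exact formula, and the rule is exactly optimal in the same class. Third, when $\omega_n=o(n)$ there is no shift. If an approximation condition also holds, additional covariates are asymptotically normal with a closed-form variance no larger than under CR. As far as we know, there was previously no two-sided bound of this generality for a minimization procedure, and no exact imbalance formula for overlapping margins.

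Several other works are related. \citet{linsu} proposed minimization based on empirical distribution functions, and \citet{tzb} studied CAR with a diverging number of features. When all covariates are known in advance, \citet{mendelson} showed that suitable signs beat random signs on rich function classes, and \citet{cyt} obtained efficient kernel designs. \citet{hw} used localized complexities to control balancing weights in observational studies. For particular families, procedures outside the class considered here have a smaller imbalance than ours. Most notably, online discrepancy and thinning methods built on dyadic decompositions reach polylogarithmic rates for boxes \citep{dfgr,bjss,als,lei}. The present rule needs no such decomposition, no horizon and no knowledge of the distribution, and it asks one yes-or-no question about each new patient.

Section \ref{Sec2} defines the procedure and Section \ref{Sec3} states its general properties. Section \ref{Sec4} works out specific families and treatment effect estimation. Section \ref{Sec5} discusses limitations. All proofs are in the appendix.

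\section{New Minimization Procedure}\label{Sec2}

Consider a trial with finitely many arms $t$ and target proportions $\pi_t>0$. Unit $i$ has covariates $X_i$, with values in any measurable space, and receives arm $T_i$. Fix a family $\cF$ of functions $f(x,t)$ and constants $\delta>0$ and $\theta\in(0,1)$ such that
\begin{equation}\label{centered}
\sum_t\pi_tf(x,t)=0\quad\text{and}\quad \delta|f(x,t)|\le\theta\qquad\text{for all }f\in\cF,\ x,\ t .
\end{equation}
The imbalance of $f$ and the largest imbalance are
\[
D_n(f)=\sum_{i=1}^nf(X_i,T_i),\qquad \Imb_n=\sup_{f\in\cF}|D_n(f)| .
\]
The procedure has four steps.

\smallskip\noindent
Step 1: Draw the arm of the first unit with the target probabilities, and set $f_0=0$.\\
Step 2: After $k$ assignments, and before seeing the next unit, choose $f_k\in\cF\cup(-\cF)$ with $D_k(f_k)=\Imb_k$. Ties may be broken in any way. If $\Imb_k=0$, take $f_k=0$.\\
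Step 3: With $\cG_k$ denoting the history up to and including this choice, assign unit $k+1$ according to
\begin{equation}\label{rule}
\mathbb P(T_{k+1}=t\mid\cG_k,X_{k+1})=\pi_t\{1-\delta f_k(X_{k+1},t)\}.
\end{equation}
Step 4: Return to Step 2 for as long as enrollment continues.

\smallskip
The main example has two arms, with $\pi_1=\pi$, and a family $\cS$ of subgroups. For $\pi<\rho<\min\{1,2\pi\}$ take
\begin{equation}\label{twoarm}
\cF=\big\{(t-\pi)\I\{x\in S\}:S\in\cS\big\},\qquad \delta=\frac{\rho-\pi}{\pi(1-\pi)} .
\end{equation}
Then \eqref{centered} holds with $\theta=(\rho-\pi)/\min\{\pi,1-\pi\}$. A unit in the most imbalanced subgroup is treated with probability $\rho$ or $2\pi-\rho$, according to the sign of that imbalance. Any other unit is treated with probability $\pi$. When $\cS$ consists of the margins of discrete covariates, this is the procedure of \citet{tz}.

\begin{remark}
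With several arms one may use the functions $(\I\{t=a\}-\pi_a)\I\{x\in S\}$. For a bounded feature map $\phi$ with values in a separable Banach space, one may use $(t-\pi)\,u(\phi(x))$ with $u$ in the dual unit ball. Then $\Imb_n$ is the norm of $\sum_i(T_i-\pi)\phi(X_i)$, so any norm can serve as the imbalance measure.
\end{remark}

\section{Theoretical Properties}\label{Sec3}

Let $U_i$ collect the remaining characteristics of unit $i$, such as unobserved covariates and potential outcomes.

\begin{assumption}\label{A1}
The pairs $(X_i,U_i)$ are i.i.d. The pair $(X_{k+1},U_{k+1})$ is independent of $\cG_k$, which includes all data of the first $k$ units. Given $\cG_k$ and $X_{k+1}$, the assignment $T_{k+1}$ is independent of $U_{k+1}$.
\end{assumption}

\begin{assumption}\label{A2}
Condition \eqref{centered} holds. Every member of $\cF$ is a pointwise limit of a sequence from one countable subfamily of measurable functions. The maximum in Step 2 is attained and is selected measurably.
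\end{assumption}

For families of subgroups the maximum is always attained, since $D_k(f)$ takes finitely many values.

Write $\xi_i=(X_i,U_i,T_i)$, and let $Q$ be its law under CR. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the inner product and norm of $L^2(Q)$. Let $\cK$ be the convex hull of $\cF\cup(-\cF)$. With $\xi_1',\xi_2',\dots$ i.i.d.\ from $Q$, the process $G_n(g)=\sum_{i\le n}g(\xi_i')$ is the imbalance under CR. Define the offset complexity and its harmonic sum by
\begin{equation}\label{omega}
\omega_n=\E\sup_{g\in\cK}\Big\{G_n(g)-\frac{\delta n}{2}\|g\|^2\Big\},\qquad \omega_n^*=\sum_{m=1}^n\frac{\omega_m}{m}.
\end{equation}
Without the quadratic term, $\omega_n$ would be the expected largest imbalance under CR.

Call a procedure \emph{linear} if \eqref{rule} holds for all $k\ge0$ with some $\cG_k$-measurable $f_k\in\cK$. A linear procedure may use the whole history, the covariate distribution and the planned sample size. The proposed procedure is linear. For any procedure put
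\[
I_n=\E[\Imb_n],\qquad \bar I_n=\frac1n\sum_{k=0}^{n-1}I_k .
\]

\begin{theorem}\label{T1}
Let Assumptions \ref{A1} and \ref{A2} hold and let $n\ge2$. The proposed procedure satisfies
\begin{equation}\label{main}
\frac{(1-\theta)^2}{32}\,\omega_n\ \le\ \bar I_n\ \le\ 5\,\omega_n ,
\end{equation}
and the lower bound holds for every linear procedure. In addition, the proposed procedure satisfies $I_n\le180\,\omega_n^*$ for all $n\ge1$.
\end{theorem}

No constant in Theorem \ref{T1} depends on the family, the number of covariates, their dependence or the prevalence of the subgroups. If $\omega_m\le Cm^\alpha$ for all $m$, with $\alpha>0$, then $\omega_n^*=O(n^\alpha)$, so the upper rate holds at every sample size as well as on average.

Next we consider bounded imbalance. Let $r$ be the dimension of the span of $\cF$ in $L^2(Q)$.

\begin{theorem}\label{T2}
Let Assumptions \ref{A1} and \ref{A2} hold.
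\begin{enumerate}
\item[(i)] If $r<\infty$, then $\omega_n\le r/(2\delta)$ for all $n$, and the proposed procedure satisfies
\[
\sup_nI_n<\infty,\qquad \lim_{n\to\infty}\bar I_n=\frac r{2\delta}.
\]
Every linear procedure satisfies $\liminf_n\bar I_n\ge r/(2\delta)$.
\item[(ii)] If $r=\infty$, then $\bar I_n\to\infty$ for every linear procedure.
\end{enumerate}
\end{theorem}

For the procedure of \citet{tz}, with $D_k(j;s)$ the imbalance at level $s$ of covariate $j$, this reads
\begin{equation}\label{exact}
\lim_{n\to\infty}\frac1n\sum_{k<n}\E\Big[\max_{j,s}|D_k(j;s)|\Big]=\frac{\pi(1-\pi)\,r}{2(\rho-\pi)} .
\end{equation}
If covariate $j$ has $m_j$ levels and all strata have positive probability, then $r=1+\sum_j(m_j-1)$. The limit then does not depend on the covariate distribution, so $\rho$ can be calibrated before the trial starts. For $r=1$ and $\pi=1/2$, \eqref{exact} agrees with the stationary distribution found by \citet{efron}.

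Finally, we turn to additional covariates. For a function $z$ of $\xi$, write $D_n(z)=\sum_{i\le n}z(\xi_i)$ and $Qz=\int z\,dQ$. The imbalance of a covariate $Z$ in a two-arm trial corresponds to $z=(t-\pi)Z$. Let $\Pi$ be the orthogonal projection onto the closed span of $\cF$ in $L^2(Q)$.

\begin{theorem}\label{T3}
Let Assumptions \ref{A1} and \ref{A2} hold, and suppose that $\omega_n=o(n)$. Under the proposed procedure:
\begin{enumerate}
\item[(i)] $n^{-1}D_n(z)\xrightarrow{P}Qz$ for every $z\in L^1(Q)$.
\item[(ii)] If $z\in L^2(Q)$, $Qz=0$ and
\begin{equation}\label{approx}
\inf_{\lambda\ge0,\ g\in\cK}\Big\{\frac{\lambda\,\omega_n^*}{\sqrt n}+\sqrt{1+\omega_n}\;\|\Pi z-\lambda g\|\Big\}\longrightarrow0,
\end{equation}
then $n^{-1/2}D_n(z)\xrightarrow{d}\mathcal N\big(0,\|z\|^2-\|\Pi z\|^2\big)$.
\end{enumerate}
\end{theorem}

Part (i) rules out the shift problem. In part (ii) the variance under CR is $\|z\|^2$, so there is no inflation. Condition \eqref{approx} concerns only the part of $z$ explained by the family. It holds for every $z$ when $r<\infty$, which recovers the limit theorem of \citet{tz}. It holds whenever $\omega_n=o(\sqrt n)$ and $\Pi z$ lies in a multiple of the closure of $\cK$. When $\omega_n=O(n^{1/3})$, it suffices that the distance from $\Pi z$ to $\lambda\cK$ be $o(1/\lambda)$, as one sees by taking $\lambda=\varepsilon n^{1/6}$ with $\varepsilon$ small.

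\begin{remark}
The average $a_n$ of $f_0,\dots,f_{n-1}$ evolves like a Frank--Wolfe iteration that fits the noise of the trial by least squares over $\cK$, and the imbalance is the gradient of that fit. A deterministic correspondence of this kind is known for herding \citep{bach}. Here the noise depends on the iterates. Lemma \ref{L2} gives an exact identity for the accumulated imbalance, and Lemma \ref{L1} removes the dependence.
\end{remark}

\begin{remark}
Step 2 need not be solved exactly. Inequality \eqref{upper} in the appendix holds for every linear procedure. Hence any search method that guarantees $D_k(f_k)\ge\alpha\,\Imb_k$, with $\alpha>0$, gives $\bar I_n\le5\omega_n/\alpha$.
\end{remark}

\section{Examples}\label{Sec4}

\subsection{Convergence Rates}

For $X\in\mathbb R^p$, the \emph{cut-point family} consists of the sets $\{x:x_j\le s\}$ with $j\le p$ and $s\le\infty$. Its largest imbalance is an unnormalized Kolmogorov--Smirnov distance between the arms, maximized over the covariates. For $1\le q\le p$, a \emph{$q$-box} restricts at most $q$ covariates to intervals $(a,b]$, with infinite endpoints allowed.

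\begin{theorem}\label{T4}
Let Assumptions \ref{A1} and \ref{A2} hold, and use the proposed procedure.
\begin{enumerate}
\item[(i)] If $\cF$ is $Q$-Donsker, then $\omega_n=o(\sqrt n)$ and $I_n=o(\sqrt n)$.
\end{enumerate}
In the two-arm setting \eqref{twoarm}, the following hold for all $n\ge1$. The positive constants depend only on $\pi$, $\rho$ and their subscripts.
\begin{enumerate}
\item[(ii)] If $\cS$ has VC dimension $v\ge1$, then $I_n\le C_v\,n^{v/(2v+1)}$.
\item[(iii)] For the cut-point family, $I_n\le C_p\,n^{1/3}$. If at least one covariate has a continuous distribution function, then also $I_n\ge c_p\,n^{1/3}$.
\item[(iv)] For the family of $q$-boxes, if $p^q\le n$, then
\[
I_n\le C_q\,(np^q)^{1/3}\{\log(2n)\}^{(2q+1)/3}.
\]
\end{enumerate}
\end{theorem}

Thus the rule lowers the Kolmogorov--Smirnov imbalance from the order $n^{1/2}$ under CR to exactly $n^{1/3}$. By (iv) with $q=p$, the exponent $1/3$ persists for all boxes in any fixed dimension. By (iv) with $q=1$, all cut-points of $p=o(\sqrt n/\log^3n)$ arbitrarily dependent covariates are balanced simultaneously to $o_P(\sqrt n)$.

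\subsection{Estimation of the Treatment Effect}

In the setting \eqref{twoarm}, let the potential outcomes $Y(t)$ have means $\mu_t$ and variances $\sigma_t^2\in(0,\infty)$. Let $\hat\tau_n$ be the difference in means, which estimates $\tau=\mu_1-\mu_0$. Put
\[
Z=\frac{Y(1)-\mu_1}{\pi}+\frac{Y(0)-\mu_0}{1-\pi},
\]
and let $Z_\cS$ be the projection of $Z$ onto the closed span of the indicators $\I\{X\in S\}$, $S\in\cS$.

\begin{corollary}\label{C1}
Let Assumptions \ref{A1} and \ref{A2} hold, let $\cF$ be $Q$-Donsker, and let $\cS$ contain the whole covariate space. Suppose that $Z_\cS$ is an $L^2$ limit of finite sums $\sum_jc_j\I\{X\in S_j\}$ with $S_j\in\cS$ and $\sum_j|c_j|$ bounded. Then, under the proposed procedure,
\[
\sqrt n(\hat\tau_n-\tau)\xrightarrow{d}\mathcal N\Big(0,\ \frac{\sigma_1^2}{\pi}+\frac{\sigma_0^2}{1-\pi}-\pi(1-\pi)\E[Z_\cS^2]\Big),
\]
and the two-sample Wald test with separate variance estimates has asymptotic Type I error at most its nominal level.
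\end{corollary}

Cut-points and boxes form VC classes, so they give Donsker families. For cut-points, $Z_\cS$ is the best additive approximation to $Z$, and the condition holds if it has components of bounded variation. For $p$-boxes, $Z_\cS=\E[Z\mid X]$. The condition then holds if both regression functions are mixtures of box indicators against finite signed measures, as are all functions with $p$ continuous derivatives on $[0,1]^p$. In that case the limiting variance equals
\[
\frac{\E[\mathrm{Var}(Y(1)\mid X)]}{\pi}+\frac{\E[\mathrm{Var}(Y(0)\mid X)]}{1-\pi}+\mathrm{Var}\big(\E[Y(1)-Y(0)\mid X]\big),
\]
which is the efficiency bound of \citet{hahn}.

\section{Conclusion}\label{Sec5}

Biasing the coin against the most imbalanced subgroup does not require discrete covariates. Its average imbalance has the order of the offset complexity, so bounds for least squares regression translate into bounds on balance.

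Three limitations remain. First, for families of infinite dimension we have excluded variance inflation only under \eqref{approx}. We do not know whether this condition can be dropped for cut-points or boxes. Second, the general two-sided bound concerns the time average. At a fixed sample size our upper bound is $\omega_n^*$, which is larger by a logarithmic factor when $\omega_n$ is of constant order. Third, the optimality statements are relative to linear procedures, and all results assume bounded features and i.i.d.\ units.

\appendix
\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\numberwithin{equation}{section}

\section{Proof of the Main Results}

By Assumption \ref{A2} and bounded convergence, all suprema below can be taken over countable subfamilies. Under a linear procedure, the conditional law of $\xi_{k+1}$ given $\cG_k$ is $Q_k=(1-\delta f_k)Q$, and
\[
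(1-\theta)Q\le Q_k\le(1+\theta)Q .
\]
Put $A_n=\sum_{k=0}^{n-1}f_k$ and $a_n=A_n/n\in\cK$. If $g\in L^2(Q)$ and $Qg=0$, then $Q_kg=-\delta\langle f_k,g\rangle$. Therefore
\begin{equation}\label{mart}
M_n(g)=D_n(g)+\delta\langle A_n,g\rangle
\end{equation}
is a martingale, and $\E[M_n(g)^2]\le2n\|g\|^2$.

We record two properties of $\omega_n$. The set $\cK$ is convex and contains $0$. Substituting $g=(b/c)g'$ for $b,c>0$ gives
\begin{equation}\label{scale}
\E\sup_{g\in\cK}\Big\{b\,G_n(g)-c\,\frac{\delta n}2\|g\|^2\Big\}\
\begin{cases}\le(b^2/c)\,\omega_n&\text{if }c\le b,\\ \ge(b^2/c)\,\omega_n&\text{if }c\ge b.\end{cases}
\end{equation}
Next let $n\le N\le2n$. Apply Jensen's inequality, split $G_{2n}$ into two halves, and use \eqref{scale}:
\begin{equation}\label{double}
\omega_N\le\E\sup_{g\in\cK}\Big\{G_{2n}(g)-\frac{\delta n}2\|g\|^2\Big\}\le2\,\E\sup_{g\in\cK}\Big\{G_n(g)-\frac{\delta n}4\|g\|^2\Big\}\le4\omega_n .
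\end{equation}

\begin{lemma}\label{L1}
Let $\Psi(y)=\sup_g\{y(g)-c(g)\}$, where $g$ ranges over a countable, uniformly bounded family with $Qg=0$, and $c$ is bounded. For every linear procedure,
\[
\E\Psi\big((1-\theta)G_n\big)\le\E\Psi(M_n)\le\E\Psi\big((1+\theta)G_n\big).
\]
\end{lemma}

\begin{proof}
Write $[\xi]$ for the map $g\mapsto g(\xi)$, and regard a measure $R$ as the map $g\mapsto Rg$. Suppose that $R\ge aS$ for probability measures $R,S$ and some $a\in(0,1)$. Then $R=aS+(1-a)S'$ for a probability measure $S'$. For any bounded $y$,
\[
y+a([\xi]-S)=a(y+[\xi]-R)+(1-a)\int(y+[\eta]-R)\,S'(d\eta).
\]
Apply the convex function $\Psi$ and integrate $\xi$ against $S$. This gives
\begin{equation}\label{onestep}
\int\Psi\big(y+a([\xi]-S)\big)\,S(d\xi)\le\int\Psi(y+[\xi]-R)\,R(d\xi).
\end{equation}
Use \eqref{onestep} once with $(R,S,a)=(Q_k,Q,1-\theta)$. Use it again with $(R,S,a)=(Q,Q_k,1/(1+\theta))$ and with $\Psi((1+\theta)\,\cdot)$ in place of $\Psi$. Since $Qg=0$, for every $y$ we obtain
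\[
\int\Psi\big(y+(1-\theta)[\xi]\big)\,dQ\le\int\Psi(y+[\xi]-Q_k)\,dQ_k\le\int\Psi\big(y+(1+\theta)[\xi]\big)\,dQ .
\]
Take the $\xi_i'$ independent of the trial, and note that $M_{k+1}-M_k=[\xi_{k+1}]-Q_k$. Condition on $\cG_k$ and $\xi'_{k+2},\dots,\xi_n'$. The last display shows that $\E\Psi(M_k+b(G_n-G_k))$ is nondecreasing in $k$ for $b=1-\theta$, and nonincreasing in $k$ for $b=1+\theta$. Compare $k=0$ with $k=n$.
\end{proof}

\begin{lemma}\label{L2}
Let $\Phi_n(g)=M_n(g)-\frac{\delta n}2\|g\|^2$. For every linear procedure and every $n\ge1$,
\begin{equation}\label{identity}
\frac1n\sum_{k=0}^{n-1}\E[D_k(f_k)]=\E\Big[D_n(a_n)+\frac{\delta n}2\|a_n\|^2\Big]+R_n=\E[\Phi_n(a_n)]+R_n,
\end{equation}
where $R_n=\frac{\delta}{2n}\sum_{k<n}\E\|f_k\|^2$ lies in $[0,\omega_n]$.
\end{lemma}

\begin{proof}
Exchanging the order of summation gives
\[
\sum_{k=0}^{n-1}D_k(f_k)=\sum_{i=1}^n(A_n-A_i)(\xi_i)=D_n(A_n)-\sum_{i=1}^nA_i(\xi_i).
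\]
The function $A_i$ is $\cG_{i-1}$-measurable and has $Q$-mean zero. Hence
\[
-\E[A_i(\xi_i)\mid\cG_{i-1}]=\delta\langle f_{i-1},A_i\rangle=\frac\delta2\big(\|A_i\|^2-\|A_{i-1}\|^2+\|f_{i-1}\|^2\big).
\]
Summing over $i$ proves the first equality in \eqref{identity}. The second follows from \eqref{mart}.

To bound $R_n$, fix $f\in\cK$. Since $\delta|f|\le1$, the function $g=\{\delta G_n(f)/n\}f$ belongs to $\cK$. Inserting it in \eqref{omega} gives
\[
\omega_n\ge\frac{\delta\,\E[G_n(f)^2]}n\Big(1-\frac{\delta^2\|f\|^2}2\Big)\ge\frac\delta2\|f\|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
\emph{Upper bound.} By Lemma \ref{L1} and \eqref{scale},
\begin{equation}\label{sandwich}
(1-\theta)^2\omega_n\le\E\sup_{g\in\cK}\Phi_n(g)\le(1+\theta)^2\omega_n .
\end{equation}
So \eqref{identity} shows that every linear procedure satisfies
\begin{equation}\label{upper}
\frac1n\sum_{k=0}^{n-1}\E[D_k(f_k)]\le5\omega_n .
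\end{equation}
For the proposed procedure the left side is $\bar I_n$.

We note one more consequence for the proposed procedure. Keep half of the quadratic term of $\Phi_n(a_n)$ outside the supremum, and use Lemma \ref{L1} and \eqref{scale} with $c=1/2$. Then $0\le\bar I_n\le8\omega_n-\frac{\delta n}4\E\|a_n\|^2+\omega_n$, so that
\begin{equation}\label{Abound}
\delta^2\,\E\|A_n\|^2\le36\,\delta n\,\omega_n .
\end{equation}

\emph{Lower bound.} Consider any linear procedure. By \eqref{mart}, for all $g\in\cK$,
\[
\Phi_n(g)-\Phi_n(a_n)=D_n(g-a_n)-\frac{\delta n}2\|g-a_n\|^2\le2\,\Imb_n .
\]
By \eqref{identity}, $\E[\Phi_n(a_n)]\le\bar I_n$. Together with \eqref{sandwich}, this gives
\[
(1-\theta)^2\omega_n\le\bar I_n+2I_n\qquad(n\ge1).
\]
Now let $N\ge2$. At least $N/3$ integers $n$ satisfy $N/2\le n\le N-1$, so one of them has $I_n\le3\bar I_N$. For this $n$ we also have $\bar I_n\le2\bar I_N$, and $\omega_n\ge\omega_N/4$ by \eqref{double}. Therefore $(1-\theta)^2\omega_N\le32\bar I_N$.

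\emph{Fixed sample size.} We use the suffix averaging argument of \citet{sz}. For $s\ge0$, the units after the $s$th are assigned by a linear procedure with filtration $(\cG_{s+k})_k$, functions $f_{s+k}$ and imbalances $D_{s+k}-D_s$. Apply \eqref{upper} to it, and use $D_s(f_k)\le\Imb_s$:
\begin{equation}\label{suffix}
\frac1m\sum_{k=s}^{s+m-1}I_k\le I_s+5\omega_m .
\end{equation}
Fix $n$, and let $B_m$ be the average of $I_{n-m+1},\dots,I_n$ for $1\le m\le n+1$. For $m\ge2$, \eqref{suffix} gives
\[
(m-1)B_{m-1}=mB_m-I_{n-m+1}\le(m-1)B_m+5\omega_m .
\]
Since $B_1=I_n$ and $B_{n+1}=\bar I_{n+1}\le5\omega_{n+1}$, it follows from \eqref{double} that
\[
I_n\le5\omega_{n+1}+5\sum_{m=2}^{n+1}\frac{\omega_m}{m-1}\le20\,\omega_n+20\,\omega_n^* .
\]
Finally, \eqref{double} gives $\omega_n^*\ge\sum_{n/2\le m\le n}\omega_n/(4m)\ge\omega_n/8$. Hence $I_n\le180\,\omega_n^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
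(i) The case $r=0$ is trivial. Otherwise, let $e=(e_1,\dots,e_r)^\top$ be an orthonormal basis of the span, made of finite linear combinations of members of $\cF$. Write $|\cdot|$ for the Euclidean norm. Outside one $Q$-null set, $g=\langle g,e\rangle^\top e$ for all $g\in\cK$. Enlarging $\cK$ to the whole span in \eqref{omega} gives
\[
\omega_n\le\frac{\E|G_n(e)|^2}{2\delta n}=\frac r{2\delta}.
\]

Put $\Lambda_k=D_k(e)$, $h=|e|^2$ and $H=\sup h<\infty$. There is a constant $C$ such that $|\Lambda_k|\le C\,\Imb_k$. Under any linear procedure,
\begin{equation}\label{moments}
\Lambda_k^\top\E[e(\xi_{k+1})\mid\cG_k]=-\delta D_k(f_k),\qquad \E[h(\xi_{k+1})\mid\cG_k]=r-\delta\langle f_k,h\rangle .
\end{equation}
For the proposed procedure, summing the increments of $|\Lambda_k|^2$ yields
\[
0\le\E|\Lambda_n|^2=-2\delta n\bar I_n+nr-\delta\,\E\langle A_n,h\rangle .
\]
The last term is $O(\sqrt n)$ by \eqref{Abound}. Thus $\limsup_n\bar I_n\le r/(2\delta)$.

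Boundedness follows as in \citet{tz}. The process $|\Lambda_k|$ starts at zero and has bounded increments. By \eqref{moments} and concavity of the square root, its conditional drift is at most $-\delta/C+H/(2|\Lambda_k|)$ when $\Lambda_k\ne0$. A nonnegative process that starts at zero, has bounded increments, and has drift below a negative constant outside a bounded set has uniformly bounded mean \citep[Theorem 1]{pr}. Since $\Imb_k\le|\Lambda_k|/\delta$, we get $\sup_nI_n<\infty$.

Now take any linear procedure, and a subsequence along which $\bar I_n$ tends to a finite limit $I$. The quantity $\Imb_k$ changes by at most $1/\delta$ per step, so $\delta I_n\le n$ and $I_{n-j}\ge I_n-j/\delta$. Summing over $1\le j\le\delta I_n$ gives $(\delta I_n-1)_+^2\le2\delta n\bar I_n$. Hence $I_n=O(\sqrt n)$ along the subsequence. The first equality in \eqref{identity} then gives
\[
\frac{\delta n}2\,\E\|a_n\|^2\le\bar I_n+I_n=O(\sqrt n),
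\]
so $\E\|a_n\|\to0$.

For $N>0$ let $\psi(y)=2N\{(N^2+|y|^2)^{1/2}-N\}$ on $\mathbb R^r$. Then $0\le\psi(y)\le2N|y|$ and $\nabla\psi(y)=2y(1+|y|^2/N^2)^{-1/2}$. Every eigenvalue of the Hessian of $\psi$ is at least $2(1+|y|^2/N^2)^{-3/2}\ge2(1-3|y|/N)$. By Taylor's formula and \eqref{moments},
\[
\E[\psi(\Lambda_{k+1})-\psi(\Lambda_k)\mid\cG_k]\ge-2\delta\,\Imb_k+r-\delta\langle f_k,h\rangle-\frac{3H(C\,\Imb_k+\sqrt H)}N .
\]
Take expectations and average over $k<n$:
\[
\frac{2NCI_n}n\ge-2\delta\bar I_n+r-\delta\|h\|\,\E\|a_n\|-\frac{3H(C\bar I_n+\sqrt H)}N .
\]
Let $n\to\infty$ along the subsequence, and then let $N\to\infty$. This gives $I\ge r/(2\delta)$, which proves the lower limit for all linear procedures. It also identifies the limit for the proposed one.

(ii) For any $d$, take $d$ members of $\cF$ that are linearly independent in $L^2(Q)$, and an orthonormal basis $e$ of their span. The set $\cK$ contains a ball of some radius $\eta>0$ in this span. Inserting $g=G_n(e)^\top e/(\delta n)$ in \eqref{omega} whenever it lies in that ball, and $g=0$ otherwise, gives
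\[
\omega_n\ge\frac1{2\delta n}\E\big[|G_n(e)|^2\,\I\{|G_n(e)|\le\eta\delta n\}\big]\longrightarrow\frac d{2\delta},
\]
because $\E|G_n(e)|^4=O(n^2)$. Hence $\omega_n\to\infty$, and Theorem \ref{T1} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
For $z\in L^2(Q)$ with $Qz=0$, \eqref{mart} and \eqref{Abound} give
\begin{equation}\label{crude}
\E|D_n(z)|\le\|z\|\big\{\sqrt{2n}+6\sqrt{\delta n\omega_n}\big\}.
\end{equation}
This proves (i) for $z\in L^2(Q)$. The general case follows by truncation, since $\E|D_n(z)|\le2n\,Q|z|$ for every integrable $z$.

For (ii), write $\Pi z=\lambda g+(\Pi z-\lambda g)$ with $\lambda\ge0$ and $g\in\cK$. By Theorem \ref{T1} and \eqref{crude},
\[
\E|D_n(\Pi z)|\le180\,\lambda\omega_n^*+\|\Pi z-\lambda g\|\big\{\sqrt{2n}+6\sqrt{\delta n\omega_n}\big\}.
\]
So \eqref{approx} implies $D_n(\Pi z)=o_P(\sqrt n)$.

The residual $y=z-\Pi z$ has mean zero and is orthogonal to every $f_k$. As in \citet{tz}, $D_n(y)$ is therefore a martingale. The average of its conditional variances is $\|y\|^2-\delta Q(a_ny^2)$. For every $b>0$,
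\[
\delta|Q(a_ny^2)|\le\delta b\|a_n\|+Q\big(y^2\I\{y^2>b\}\big).
\]
By \eqref{Abound} and $\omega_n=o(n)$, we have $\|a_n\|\to0$ in probability. Thus the average conditional variance tends to $\|y\|^2=\|z\|^2-\|\Pi z\|^2$ in probability. The conditional Lindeberg sum is at most $2Q(y^2\I\{|y|>\varepsilon\sqrt n\})$, which tends to zero. The martingale central limit theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Let $W_n(\varepsilon)=\sup\{|G_n(g)|:g\in\cK,\ \|g\|\le\varepsilon\}$. If $g\in\cK$ and $\|g\|>\varepsilon$, then rescaling gives $G_n(g)\le\|g\|W_n(\varepsilon)/\varepsilon$. So the supremum in \eqref{omega} is at most $W_n(\varepsilon)+W_n(\varepsilon)^2/(2\delta n\varepsilon^2)$. For a class bounded by $1/\delta$, the Hoffmann-J{\o}rgensen inequality \citep[Theorem 6.20]{lt} gives $\{\E W_n(\varepsilon)^2\}^{1/2}\le C\{\E W_n(\varepsilon)+1/\delta\}$. Therefore
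\begin{equation}\label{local}
\omega_n\le\E W_n(\varepsilon)+\frac{C\{\E W_n(\varepsilon)+1/\delta\}^2}{\delta n\varepsilon^2}.
\end{equation}

\emph{Part (i).} The symmetric convex hull of a Donsker class is Donsker, and Donsker classes are asymptotically equicontinuous in mean \citep[Theorem 2.10.3 and Corollary 2.3.12]{vw}. Hence $\limsup_nn^{-1/2}\E W_n(\varepsilon)\to0$ as $\varepsilon\to0$. For each small fixed $\varepsilon$, the last term of \eqref{local} is bounded in $n$. It follows that $\omega_n=o(\sqrt n)$. Then $\omega_n^*=o(\sqrt n)$, and Theorem \ref{T1} applies.

\emph{Upper bounds in (ii) and (iii).} A class of sets of VC dimension $v$ has $L^2$ covering numbers at most $C_v\varepsilon^{-2v}$ under every probability measure. If a class bounded by one has covering numbers at most $C\varepsilon^{-V}$, its convex hull has metric entropy at most $C'\varepsilon^{-2V/(V+2)}$, where $C'$ depends only on $C$ and $V$ \citep[Theorems 2.6.4 and 2.6.9]{vw}. So in (ii), $\cK$ has uniform entropy at most $C_v\varepsilon^{-\alpha}$ with $\alpha=2v/(v+1)$. The cut-point family is a union of $p$ classes of VC dimension one, so in (iii) the bound is $C_p\varepsilon^{-\alpha}$ with $\alpha=1$.

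For a class bounded by one with such an entropy bound, Theorem 2.1 of \citet{vw2} gives
\[
\E W_n(\varepsilon)\le C\sqrt n\,\varepsilon^{1-\alpha/2}\big(1+n^{-1/2}\varepsilon^{-1-\alpha/2}\big),\qquad0<\varepsilon\le1/2 .
\]
Take $\varepsilon=n^{-1/(2+\alpha)}/2$ in \eqref{local}. Then $\omega_n\le Cn^{\alpha/(2+\alpha)}$, and $\omega_n^*$ satisfies a bound of the same order. The exponent is $v/(2v+1)$ in (ii) and $1/3$ in (iii).

\emph{Lower bound in (iii).} Let $m\le n$. Divide the range of a continuous covariate $x_1$ into $2m$ consecutive intervals $J_1,\dots,J_{2m}$ of equal probability. Put
\[
h_j=(t-\pi)\big(\I\{x_1\in J_{2j-1}\}-\I\{x_1\in J_{2j}\}\big),\qquad j=1,\dots,m .
\]
Then $|D_n(h_j)|\le4\,\Imb_n$. The $h_j$ have disjoint supports, so $\sum_j|\langle A_n,h_j\rangle|\le\|A_n\|$. Moreover, $\E G_n(h_j)^2=\pi(1-\pi)n/m$ and $\E G_n(h_j)^4\le4(n/m)^2$. H\"older's inequality and Lemma \ref{L1}, applied to $\{h_j,-h_j\}$, give $\E|M_n(h_j)|\ge c\sqrt{n/m}$. By \eqref{mart} and \eqref{Abound},
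\[
4mI_n\ge\sum_{j=1}^m\E|M_n(h_j)|-\delta\,\E\|A_n\|\ge c\sqrt{nm}-C_pn^{2/3}.
\]
Take $m=\lceil(2C_p/c)^2n^{1/3}\rceil$. This gives $I_n\ge c_pn^{1/3}$ whenever $m\le n$, which covers all $n$ beyond a threshold depending only on $p$, $\pi$ and $\rho$. For the remaining $n$, the observed values of $x_1$ are almost surely distinct, so $\Imb_n\ge\min\{\pi,1-\pi\}/2$. It suffices to decrease $c_p$.

\emph{Part (iv).} On an enlarged probability space, each covariate can be written as $F_j^{-1}(V_j)$, where $F_j$ is its distribution function and $V_j$ is uniform on $(0,1)$. A $q$-box for $X$ is then a $q$-box for $V$. Since $\omega_m$ increases with the family, in bounding it we may assume uniform marginals. Fix $L=\lceil\log_2(2n)\rceil$ and $m\le n$. Below, $C$ depends only on $q$, $\pi$ and $\rho$.

For $f\in\cF$, define $\tilde f$ by rounding the endpoints of its box to multiples of $2^{-L}$. The difference $f-\tilde f$ is bounded by one, and is supported on at most $2q$ of the $p2^L$ coordinate slabs of width $2^{-L}$. Thus $\|f-\tilde f\|^2\le q/n$. The number of the $m$ units in a slab is binomial with mean at most $1/2$, so its exponential has mean at most $e$. The expected largest slab count is therefore at most $1+\log(p2^L)\le CL$. For $g=\sum_i\lambda_if_i\in\cK$, with $\sum_i|\lambda_i|\le1$, put $\tilde g=\sum_i\lambda_i\tilde f_i$. Since $\|g\|^2\ge\|\tilde g\|^2/2-\|g-\tilde g\|^2$,
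\begin{equation}\label{round}
\omega_m\le\E\sup_{\tilde g}\Big\{G_m(\tilde g)-\frac{\delta m}4\|\tilde g\|^2\Big\}+CL .
\end{equation}

Let $\phi(x,t)$ be $(t-\pi)$ times the vector of indicators of all products of $q$ dyadic intervals of levels $0,\dots,L$ in $q$ distinct coordinates. Then $|\phi|^2\le p^q(L+1)^q$. A rounded box is a disjoint union of at most $(2L)^q$ such products, so $\tilde f=u_f^\top\phi$ with $|u_f|^2\le(2L)^q$. Put $\gamma=p^q(L+1)^q(2L)^q$.

Let $P_d$ be the projection onto $d$ leading eigenvectors of $Q(\phi\phi^\top)$, or the identity if $d$ exceeds the dimension. Split
\[
\tilde f=u_f^\top P_d\phi+u_f^\top(I-P_d)\phi .
\]
The first parts lie in a space of dimension at most $d$, and the second parts are orthogonal to that space. As in the proof of Theorem \ref{T2}, the first parts contribute at most $d/\delta$ to \eqref{round}. Each second part has mean zero and is bounded by $\sqrt\gamma$. Its variance is at most $\gamma/d$, because the $(d+1)$th eigenvalue is at most the trace divided by $d$.

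For $N$ centered functions bounded by $B$ and with variances at most $\sigma^2$, Bernstein's inequality gives
\[
\E\max|G_m|\le C\big\{\sigma\sqrt{m\log(1+N)}+B\log(1+N)\big\}
\]
\citep[Lemmas 2.2.9 and 2.2.10]{vw}. There are $N\le\{p(2^L+1)^2\}^q$ rounded boxes, so $\log(1+N)\le CL$. Hence
\[
\omega_m\le C\big\{d+\sqrt{m\gamma L/d}+\sqrt\gamma\,L\big\}.
\]
Take $d=\lceil(m\gamma L)^{1/3}\rceil$, divide by $m$, and sum over $m\le n$:
\[
\omega_n^*\le C\big\{(n\gamma L)^{1/3}+\sqrt\gamma\,L^2\big\}.
\]
The ratio of the second term to the first is $(\gamma L^{10}/n^2)^{1/6}$, which is bounded because $p^q\le n$. Since $\gamma\le Cp^qL^{2q}$, Theorem \ref{T1} gives (iv).
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
Let $z_1=t\{Y(1)-\mu_1\}/\pi$ and $z_0=(1-t)\{Y(0)-\mu_0\}/(1-\pi)$, and let $N_1$ be the number of treated units. When both arms are nonempty,
\[
n(\hat\tau_n-\tau)=\frac{n\pi}{N_1}D_n(z_1)-\frac{n(1-\pi)}{n-N_1}D_n(z_0).
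\]
By Theorem \ref{T4}(i), $|N_1-n\pi|\le\Imb_n=o_P(\sqrt n)$. By Theorem \ref{T3}(i), $D_n(z_1)$ and $D_n(z_0)$ are $o_P(n)$. Hence $\sqrt n(\hat\tau_n-\tau)=n^{-1/2}D_n(z)+o_P(1)$, where
\[
z=z_1-z_0=\{Y(1)-Y(0)-\tau\}+(t-\pi)Z .
\]
The term in braces is orthogonal to $\cF$, so $\Pi z=(t-\pi)Z_\cS$. By assumption this lies in a multiple of the closure of $\cK$. Since $\omega_n^*=o(\sqrt n)$, condition \eqref{approx} holds. Theorem \ref{T3}(ii) now gives the limit, because $\|z\|^2=\sigma_1^2/\pi+\sigma_0^2/(1-\pi)$ and $\|\Pi z\|^2=\pi(1-\pi)\E[Z_\cS^2]$.

By Theorem \ref{T3}(i), the two sample variances converge in probability to $\sigma_1^2$ and $\sigma_0^2$. Under the null hypothesis the Wald statistic therefore has a centered normal limit with variance $1-\|\Pi z\|^2/\|z\|^2\le1$.
\end{proof}

\end{document}
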